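# Fast-forwarding the power method: tight pass–space bounds for stochastic matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pass-efficient eigenvector methods apply a matrix $q$ times and spend one pass over the input on each multiplication. We show that for stochastic matrices the number of passes need not grow with $q$. Let $P$ be the transition matrix of an arbitrary directed graph on $n$ vertices, given as an edge stream, let $\mu$ be any distribution, and let $q\le\mathrm{poly}(n)$. For every fixed $\delta>0$ we compute the whole vector $\mu P^q$ to $\ell_1$ error $\varepsilon$ in $O(1/\delta)$ passes and $\tilde O(n^{1+\delta}+n/\varepsilon)$ space. Earlier algorithms with near-linear space need about $\sqrt q$ passes even to draw one sample from this vector. We also prove that $p$ passes require $\Omega(n/(p\varepsilon)+n^{1+1/p}/p^5)$ space. Hence, for $\varepsilon=n^{-c}$ with $0<c\le1$, the constant-pass space complexity is $\tilde\Theta(n/\varepsilon)$. The main tool is a localization inequality, in time and space, for perturbations of non-reversible Markov chains.

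## 1 INTRODUCTION

The power method and randomized SVD (Halko et al., 2011) approximate a top eigenvector by applying $A^q$ to a starting vector, at the price of $q$ passes over $A$. Tzeng et al. (2022) determined what $q$ such iterations achieve for positive semidefinite $A$. They closed by asking what an arbitrary algorithm can do with a fixed number of passes and linear space, and what happens for stochastic matrices, as in PageRank.

We take up these two directions together and ask how many passes the iteration itself needs. Given a stochastic matrix $P$, a distribution $\mu$ and an integer $q$, the task is to output $\hat\mu$ with
$$\|\hat\mu-\mu P^q\|_1\le\varepsilon. \tag{1}$$
Several problems reduce to this one: **(1)** the top left eigenvector of an ergodic chain, when $q$ exceeds the mixing time; **(2)** the mixing time from a given start; **(3)** sampling the endpoint of a $q$-step walk; **(4)** finding its most likely endpoints. The streaming complexity of (1) was posed as an open problem by Panigrahy (2009).

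Without symmetry, the usual shortcuts fail. Polynomial and rational approximations of $x^q$ rely on a real spectrum, whereas a directed cycle has eigenvalues all around the unit circle. Sparsifiers preserve powers only in the $\ell_2$ norm of the stationary distribution, which is too weak for a walk that starts at one vertex.

We show that $O(p)$ passes and $\tilde O(n^{1+1/p}+n/\varepsilon)$ space suffice for every constant $p$ and every polynomial $q$ (Theorem 1). No spectral gap, reversibility or connectivity is assumed. The term $n/\varepsilon$ is optimal up to logarithmic factors, and the term $n^{1+1/p}$ is optimal up to a constant factor in the number of passes (Theorem 2). To our knowledge, this is the first algorithm for (1) with subquadratic space and a constant number of passes for all polynomial $q$.

The algorithm stores a sparse chain $Q$ and expands $\mu P^q$ in powers of $P-Q$. Only $O(p)$ orders matter. However, the $k$-th order is a signed sum over all ways to place $k$ corrections in time and space, and its intermediate vectors have $nq$ entries. Our central result (Lemma 5) shows that this sum can be sampled with variance $(\log n)^{O(k)}$. The reason is that a walk loses only $O(\log n)$ bits of information about its start, and gains only $O(\log n)$ bits about a future position, however long it runs.

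## 2 RELATED WORK

Das Sarma et al. (2011) sample a $q$-step walk in $\tilde O(\sqrt q)$ passes and $\tilde O(n)$ space. Their estimates of $\mu P^q$, mixing times and PageRank also take a number of passes polynomial in the walk length. For $q\le n$, sampling a whole directed walk takes space $\tilde\Theta(nq)$ in one pass (Jin, 2019) and $\tilde\Theta(n\sqrt q)$ in two (Chen et al., 2021). Better bounds are known for dense graphs (Efremenko et al., 2026). Theorem 2(b) uses the hard instance of Chen et al. (2021), which builds on Guruswami and Onak (2016).

For undirected graphs, the heat kernel reduces to a few Laplacian solves (Orecchia et al., 2012). For directed graphs, Cohen et al. (2016) introduced rescaling to an Eulerian graph. Ahmadinejad et al. (2020) correct a crude approximation of $P^q$ by an expansion like ours, working with a system of size $nq$. Ahmadinejad et al. (2023) construct sparsifiers that preserve all powers in the stationary $\ell_2$ norm. Lemma 1 is a streaming sparsifier of that kind, built with the short-cycle method of Chu et al. (2018).

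Lemma 5 is inspired by the localization of electrical flows (Schild et al., 2018) and its sharpening by an entropy argument (Gurel-Gurevich et al., 2026). Those results concern undirected graphs and have no time variable. We need a version for non-reversible chains, at exact times, from an arbitrary start. Dyadic splitting of time appears in Chen et al. (2023), sampling a matrix series goes back to Forsythe and Leibler (1950), and the rate $n/\varepsilon$ parallels the undirected spectral sketches of Jambulapati and Sidford (2018).

## 3 PRELIMINARIES

The input is a stream of directed edges on $[n]$ with positive integer weights. The order is arbitrary and is the same in every pass. Repeated edges add up, every vertex has an out-edge, and $P$ is the row-normalized weight matrix. One pass gives the normalization.

Let $N\ge10$ bound $n$, $q$, $1/\varepsilon$, the weights and the stream length. The entries of $\mu$ have $O(\log N)$ bits, and $1\le p\le\log N$. Space is measured in bits, time is unrestricted, and the output is read from the final memory state. The notation $\tilde O$ hides powers of $\log N$.

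Distributions are row vectors, and $e_u$ is a standard basis column. Squares, square roots and inequalities of vectors are entrywise, and $0/0=0$. For a nonnegative matrix $W$, let
$$\mathcal E_W(x,y)=\sum_{u,v}W_{uv}(x_u-y_v)^2 .$$

**Definition 1 (Rectangle).** A rectangle $c$ consists of two tails $u\ne u'$, two heads $v\ne v'$ and a weight $\omega_c>0$. We write
$$a_c=e_u-e_{u'},\quad \bar a_c=e_u+e_{u'},\quad b_c=e_v-e_{v'},\quad \bar b_c=e_v+e_{v'},$$
and $\mathrm{osc}_c(x,y)$ for the diameter of the set $\{x_u,x_{u'},y_v,y_{v'}\}$.

**Lemma 1.** *Let $W$ be given by $N^{O(1)}$ nonnegative increments, each a binary fraction with $O(\log^2N)$ digits, and let $0<\eta\le1/4$. A deterministic one-pass algorithm with $\tilde O(n/\eta^2)$ space stores a matrix $\tilde W\ge0$ and emits a stream $\mathcal C$ of $N^{O(1)}$ rectangles such that, for all $x,y,x',y'$:*

*(i) $W-\tilde W=\sum_{c\in\mathcal C}\omega_ca_cb_c^T$. In particular, row and column sums are preserved.*

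*(ii) $\sum_c\omega_c\,\mathrm{osc}_c(x,y)^2\le\Lambda\,\mathcal E_{\tilde W}(x,y)$, where $1\le\Lambda=O(\log^3N)$.*

*(iii) $\mathcal E_W$ and $\mathcal E_{\tilde W}$ agree within a factor $2$, and with either one as $\mathcal E$,*
$$|x^T(W-\tilde W)y'|\le\eta\sqrt{\mathcal E(x,y)\,\mathcal E(x',y')}.$$

The stream $\mathcal C$ is too long to store, but each later pass can regenerate it.

**Lemma 2.** *Let $\alpha=N^{-4}$. In $O(p)$ passes and $\tilde O(nN^{1/p})$ space one can find a distribution $\pi$ with $O(\log N)$-bit entries such that $\pi\ge(1-\alpha)\pi P+\alpha/(2n)$.*

Both tools are proved in Appendix A. Lemma 2 replaces the rescaling of Cohen et al. (2016), whose logarithmically many sequential solves would cost too many passes.

## 4 FAST-FORWARDED POWER ITERATION

> **Algorithm 1: FastForward$(P,\mu,q,\varepsilon,p)$**
> 1. Compute $\pi$ and the sparse chain $Q$ (Section 4.1). Set $K=14p$.
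> 2. In one pass, draw samples $Z_2,\dots,Z_K$ of the rectangles (Section 4.3).
> 3. In $K-1$ passes, run $nd$ independent particles (Section 4.3).
> 4. In one pass, evaluate $\hat T_1,\dots,\hat T_K$ by (7).
> 5. Return $\hat\mu=\mu Q^q+\sum_{k=1}^K\hat T_k$.

**Theorem 1.** *Algorithm 1 makes $O(p)$ passes and uses*
$$\tilde O(nN^{1/p})+\frac n\varepsilon(\log N)^{O(p)}$$
*bits. With probability at least $9/10$ its output satisfies $\|\hat\mu-\mu P^q\|_2\le\varepsilon/\sqrt n$, and hence (1).*

The proof occupies Sections 4.1–4.3.

### 4.1 Expansion around a sparse chain

Take $\pi$ from Lemma 2 and put $\Pi=\mathrm{diag}(\pi)$. Let $W$ be $(1-\alpha)\Pi P$ with each increment rounded down to $O(\log N)$ digits. The deficits then satisfy
$$g_u=\pi_u-\sum_vW_{uv}\in[\alpha\pi_u,2\alpha\pi_u],\qquad g'_v=\pi_v-\sum_uW_{uv}\ge\frac{\alpha}{2n},$$
and $\|g\|_1=\|g'\|_1\le2\alpha$. Let $U_{uv}=g_ug'_v/\|g'\|_1$. Apply Lemma 1 with $\eta=\frac14N^{-1/(2p)}$ and define
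$$P'=\Pi^{-1}(W+U),\qquad Q=\Pi^{-1}(\tilde W+U).$$

Both matrices are stochastic with stationary distribution $\pi$, and $Q$ fits in memory. Each row of $P'$ is within $4\alpha$ of the same row of $P$ in $\ell_1$, so
$$\|\mu P'^q-\mu P^q\|_1\le4\alpha q\le4N^{-3}. \tag{2}$$
All entries of $Q$ are at least $\alpha/(4n)\ge N^{-6}$, and therefore so are those of $\pi$ and of $Q^t$ for $t\ge1$. Put $\mathcal D=\mathcal E_{\Pi Q}$. Since $\mathcal D\ge\mathcal E_{\tilde W}$, the inequalities in Lemma 1(ii) and (iii) hold with $\mathcal D$ on the right.

Let $\Delta=P'-Q=\Pi^{-1}\sum_c\omega_ca_cb_c^T$. Expand $\mu(Q+\Delta)^q=\mu Q^q+\sum_{k\ge1}T_k$, where $T_k$ collects the products with exactly $k$ factors $\Delta$. An *event* $\xi=(t,c)\in[q]\times\mathcal C$ stands for using rectangle $c$ at step $t$. Define
$$\begin{aligned}
\varphi(t,c)&=\omega_c\,\mu Q^{t-1}\Pi^{-1}a_c,\\
Y\big((t,c),(t',c')\big)&=\omega_{c'}\,b_c^TQ^{t'-t-1}\Pi^{-1}a_{c'}\quad\text{if }t<t',\text{ and }0\text{ otherwise},\\
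\psi\big((t,c),y\big)&=b_c^TQ^{q-t}e_y .
\end{aligned}$$
Then $T_k=\varphi Y^{k-1}\psi$.

**Lemma 3.** *$\|T_k\|_1\le N^3(2\eta)^k$. Consequently $\sum_{k>K}\|T_k\|_1\le N^{-4}$.*

*Proof.* Fix $h$ with $\|h\|_\infty\le1$. Let $h^0_t=Q^{q-t}h$. For $k\ge1$ let $h^k_q=0$ and $h^k_{t-1}=Qh^k_t+\Delta h^{k-1}_t$, so that $T_kh=\mu h_0^k$. Put $A_k=\sum_{t=1}^q\mathcal D(h^k_{t-1},h^k_t)$. In the inner product weighted by $\pi$,
$$\mathcal D(x,y)=\|y\|_\pi^2-\|x\|_\pi^2+2\langle x,x-Qy\rangle_\pi .$$
Summing over $t$ gives $A_0\le1$. For $k\ge1$, Lemma 1(iii) and Cauchy–Schwarz give
$$A_k+\|h^k_0\|_\pi^2=2\sum_t(h^k_{t-1})^T(W-\tilde W)h^{k-1}_t\le2\eta\sqrt{A_kA_{k-1}} .$$
By induction, $A_k$ and $\|h_0^k\|_\pi^2$ are at most $(2\eta)^{2k}$. Finally, $|\mu h^k_0|\le N^3\|h_0^k\|_\pi$. ∎

### 4.2 Localization in time and space

Let $L=6\ln N$. The next lemma bounds the information a walk loses about its start and gains about its end.

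**Lemma 4.** *Let $\lambda$ be a distribution and $f_t=\lambda Q^t\Pi^{-1}$.*

*(a) $\sum_{t\ge1}\mathcal D(\sqrt{f_{t-1}},\sqrt{f_t})\le L$.*

*(b) For any $m\ge1$ and any vertex $x$, with $H_t=Q^{m-t}e_x$,*
$$\sum_{t=1}^m\sum_{u,v}\pi_uQ_{uv}f_{t-1}(u)\Big(\sqrt{H_{t-1}(u)}-\sqrt{H_t(v)}\Big)^2\le L\,\lambda Q^me_x .$$

*Proof.* We use $(\sqrt a-\sqrt b)^2\le b\ln(b/a)-b+a$.

For (a), take $b=f_{t-1}(u)$ and $a=f_t(v)$, and sum with weights $\pi_uQ_{uv}$. The $t$-th term is at most $I_{t-1}-I_t$, where $I_t=\sum_u\pi_uf_t(u)\ln f_t(u)\in[0,L]$.

For (b), take $a=H_{t-1}(u)$ and $b=H_t(v)$. Since $H_{t-1}=QH_t$, the $t$-th term is at most $\Phi_t-\Phi_{t-1}$, where $\Phi_t=\sum_u\pi_uf_t(u)H_t(u)\ln H_t(u)$. We have $\Phi_m=0$, and $-\Phi_0\le L\,\lambda H_0$ because $H_0\ge N^{-6}$. ∎

Define the *leverage* of a rectangle by
$$\tau_c=\frac{\omega_c}\Lambda\max\{(a_c^Tx)^2:\mathcal D(x,y)\le1\}.$$
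It can be computed from $c$ and the stored chain. By Lemma 1(ii), the quadratic form $\sum_c\omega_c(a_c^Tx)^2$ on $\mathbb R^{2n}$ is at most $\Lambda\mathcal D$. Taking its trace relative to $\mathcal D$ gives $\sum_c\tau_c\le2n$.

Put $\ell=1+\lfloor\log_2q\rfloor$ and $\Gamma=128\,\ell\Lambda L=O(\log^5N)$.

**Lemma 5 (Localization).** *There are nonnegative row vectors $r,w$ and nonnegative matrices $R,S$, indexed by events, such that:*

*(a) $\varphi(\xi)^2\le r(\xi)w(\xi)$ and $Y(\xi,\xi')^2\le R(\xi,\xi')S(\xi,\xi')$.*

*(b) The vector $r$ and each row of $R$ have total mass at most $\Gamma$, and mass at most $\Gamma\tau_c$ on $[q]\times\{c\}$ for every $c$.*

*(c) $\sum_y wS^{k-1}\psi(\cdot,y)^2\le\Gamma^k$ for every $k\ge1$.*

*Each entry of $r$ or $R$ can be computed from $Q,\pi,\mu$ and the events that index it.*

*Proof.* **Step 1: forward and backward scores.** For a distribution $\lambda$ placed at time $m$, and for a vertex $x$ observed at time $m$, define
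$$\rho_{m,\lambda}(t,c)=\omega_c\frac{(\lambda Q^{t-1-m}\Pi^{-1}a_c)^2}{\lambda Q^{t-1-m}\Pi^{-1}\bar a_c}\quad(t>m),\qquad
\beta_{m,x}(t,c)=\frac{(b_c^TQ^{m-t}e_x)^2}{\bar b_c^TQ^{m-t}e_x}\quad(t\le m).$$
Since $(a-b)^2/(a+b)\le2(\sqrt a-\sqrt b)^2$, Lemma 1(ii), the definition of $\tau_c$ and Lemma 4(a) give
$$\sum_{t,c}\rho_{m,\lambda}(t,c)\le2\Lambda L,\qquad\sum_t\rho_{m,\lambda}(t,c)\le2\Lambda L\,\tau_c. \tag{3}$$

Call $\nu=(\nu_0,\dots,\nu_q)$ a *load* if $\nu_t=\sum_{s\le t}\sigma_sQ^{t-s}$ for nonnegative row vectors $\sigma_s$, its *sources*. Its mass is $|\nu|=\sum_s\|\sigma_s\|_1=\|\nu_q\|_1$. Write
$$w_\nu(t,c)=\omega_c\,\nu_{t-1}\Pi^{-1}\bar a_c .$$
Take $r=\rho_{0,\mu}$, and take $w=w_\nu$ for the load $\nu_t=\mu Q^t$. Then $\varphi(\xi)^2=r(\xi)w(\xi)$.

**Step 2: dyadic splitting.** For $t<t'$, let $m(t,t')$ be the integer in $[t,t'-1]$ divisible by the highest power of two, say $2^j$. It is the only multiple of $2^j$ in that interval. So it is obtained by rounding $t$ up to a multiple of $2^j$, and also by rounding $t'-1$ down. Thus $m(t,t')$ takes at most $\ell$ values when either argument is fixed.

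For $\xi=(t,c)$ and $\xi'=(t',c')$ with $t<t'$, put $m=m(t,t')$ and
$$\begin{aligned}
R(\xi,\xi')&=\sum_x(\bar b_c^TQ^{m-t}e_x)\,\rho_{m,e_x^T}(\xi'),\\
S(\xi,\xi')&=\sum_x\beta_{m,x}(\xi)\;\omega_{c'}\,e_x^TQ^{t'-1-m}\Pi^{-1}\bar a_{c'} .
\end{aligned}$$
Both are zero when $t\ge t'$. In the definition of $Y$, write $Q^{t'-t-1}=\sum_xQ^{m-t}e_xe_x^TQ^{t'-1-m}$. Cauchy–Schwarz over $x$ proves (a).

For (b), group a row of $R$ by the at most $\ell$ values of $m$. Then use (3) and $\sum_x\bar b_c^TQ^{m-t}e_x=2$.

**Step 3: backward scores map loads to loads.** We claim that for every load $\nu$ there is a load $\nu'$ with $|\nu'|\le64\Lambda L|\nu|$ such that
$$\sum_{t\le m}\sum_cw_\nu(t,c)\,\beta_{m,x}(t,c)\le\nu'_m(x)\qquad\text{for all }m,x. \tag{4}$$

By linearity and a shift of time, it suffices to treat $\nu_t=\lambda Q^t$ for a distribution $\lambda$. Use $f_t$ and $H_t$ from Lemma 4, and set
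$$F_t=\sqrt{f_t},\qquad G_t=\sqrt{H_t},\qquad o_{t,c}=\mathrm{osc}_c(F_{t-1},F_t).$$
If $u$ is either tail of $c$ and $v,v'$ are its heads, then
$$F_{t-1}(u)\,|G_t(v)-G_t(v')|\le|F_t(v)G_t(v)-F_t(v')G_t(v')|+o_{t,c}\big(G_t(v)+G_t(v')\big).$$
Since $\beta_{m,x}(t,c)\le2(G_t(v)-G_t(v'))^2$, we obtain, with entrywise products,
$$w_\nu(t,c)\beta_{m,x}(t,c)\le8\,\omega_c\,\mathrm{osc}_c(F_{t-1}G_{t-1},F_tG_t)^2+16\,\omega_c\,o_{t,c}^2\,\bar b_c^TH_t .$$

By Lemma 1(ii), the sum over $c$ of the first term is at most $8\Lambda\mathcal D(F_{t-1}G_{t-1},F_tG_t)$. This in turn is at most
$$16\Lambda\sum_{u,v}\pi_uQ_{uv}\Big[f_{t-1}(u)\big(G_{t-1}(u)-G_t(v)\big)^2+\big(F_{t-1}(u)-F_t(v)\big)^2H_t(v)\Big].$$
Now sum over $t$ and apply Lemma 4(b). The left side of (4) is at most
$$16\Lambda L\,\nu_m(x)+\sum_{t=1}^m\sigma_tQ^{m-t}e_x,$$
where
$$\sigma_t=16\sum_c\omega_c\,o_{t,c}^2\,\bar b_c^T+16\Lambda\sum_{u,v}\pi_uQ_{uv}\big(F_{t-1}(u)-F_t(v)\big)^2e_v^T .$$
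The vectors $\sigma_t$ do not depend on $m$ or $x$. By Lemma 1(ii) and Lemma 4(a), their total mass is at most $48\Lambda L$. So (4) holds with $\nu'$ equal to $16\Lambda L\,\nu$ plus the load with sources $\sigma_t$.

**Step 4: iteration.** Fix $\xi'=(t',c')$ and group the sum $(w_\nu S)(\xi')$ by the at most $\ell$ values of $m$. By (4) and $\nu'_mQ^{t'-1-m}\le\nu'_{t'-1}$, we get $w_\nu S\le\ell\,w_{\nu'}$. Hence $wS^{k-1}\le w_\nu$ for some load of mass at most $\Gamma^{k-1}$.

Finally, $\psi(\xi,y)^2\le2\beta_{q,y}(\xi)$. Applying (4) with $m=q$ and summing over $y$ proves (c). ∎

### 4.3 Analysis of FastForward

Let $d=\lceil10K^2(2\Gamma)^K/\varepsilon\rceil$. We use two independent kinds of samples. The particles alone would need space proportional to $n/\varepsilon^2$, and the rectangle samples remove one factor $1/\varepsilon$.

**Particles.** A particle draws $\xi_1$ from $r/\Gamma$, and then $\xi_{i+1}$ from $R(\xi_i,\cdot)/\Gamma$. With the leftover probability it dies and has weight zero. Otherwise its weight after $i$ draws is
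$$\theta_i=\Gamma^i\,\frac{\varphi(\xi_1)}{r(\xi_1)}\prod_{j<i}\frac{Y(\xi_j,\xi_{j+1})}{R(\xi_j,\xi_{j+1})} .$$
By Lemma 5(a),
$$\mathbb E[\theta_i\mathbf 1_{\xi_i=\xi}]=(\varphi Y^{i-1})(\xi),\qquad\mathbb E[\theta_i^2\mathbf 1_{\xi_i=\xi}]\le\Gamma^i(wS^{i-1})(\xi). \tag{5}$$
One pass of weighted reservoir sampling over $\mathcal C$ advances all particles by one draw. Let $\hat\varphi_i$ be the average of $\theta_ie_{\xi_i}^T$ over $nd$ independent particles.

**Rectangle samples.** Keep each rectangle $c$ independently with probability $p_c=\min(1,d\tau_c)$. Let $Z$ be the diagonal matrix whose entry at $(t,c)$ is $1/p_c$ if $c$ is kept, and $0$ otherwise. For a fixed vector $h$ on events, Lemma 5(a,b) and Cauchy–Schwarz give
$$\mathbb E\big[(Y(I-Z)h)(\xi)^2\big]\le\sum_c\frac1{d\tau_c}\Big(\sum_tY(\xi,(t,c))\,h(t,c)\Big)^2\le\frac\Gamma d\,(Sh^2)(\xi).$$
They also give $(Yh)^2\le\Gamma Sh^2$. Since $\mathbb EZ=I$, we have
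$$\mathbb E\,(Y(I-Z)h)^2\le\frac\Gamma d\,Sh^2,\qquad\mathbb E\,(YZh)^2\le2\Gamma\,Sh^2. \tag{6}$$

**The estimator.** Let $Z_2,\dots,Z_K$ be independent copies of $Z$. For $j\le k$ put
$$\chi_{j,k}=YZ_{j+1}\,YZ_{j+2}\cdots YZ_k\,\psi,\qquad\chi_{k,k}=\psi.$$
Telescoping gives
$$T_k=\varphi\chi_{1,k}+\sum_{j=2}^k(\varphi Y^{j-2})\,Y(I-Z_j)\chi_{j,k}.$$
We replace the prefixes by their particle estimates:
$$\hat T_k=\varphi\chi_{1,k}+\sum_{j=2}^k\hat\varphi_{j-1}\,Y(I-Z_j)\chi_{j,k}. \tag{7}$$
In each term, only one summation index ranges over rectangles that are not stored. One pass over $\mathcal C$ therefore evaluates (7). The other sums are nested loops over times and stored samples, and entries of powers of $Q$ are recomputed when needed.

*Proof of Theorem 1.* Conditionally on the $Z_j$, each term of (7) is an unbiased estimate of the corresponding term of $T_k$. By (5), (6) and Lemma 5(c), the mean squared $\ell_2$ error of the $j$-th term is at most
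$$\frac1{nd}\sum_y\big(\Gamma^{j-1}wS^{j-2}\big)\Big(\frac\Gamma dS\Big)(2\Gamma S)^{k-j}\,\psi(\cdot,y)^2\le\frac{(2\Gamma)^{2k}}{nd^2}.$$
The triangle inequality now gives
$$\Big(\mathbb E\Big\|\sum_{k\le K}(\hat T_k-T_k)\Big\|_2^2\Big)^{1/2}\le\frac{K^2(2\Gamma)^K}{d\sqrt n}. \tag{8}$$
By the choice of $d$, this error is at most $\varepsilon/(2\sqrt n)$ with probability at least $24/25$. By (2) and Lemma 3, the remaining error is at most $5N^{-3}\le\varepsilon/(4\sqrt n)$.

There are $O(p)$ passes. Lemmas 1 and 2 use $\tilde O(nN^{1/p})$ space. The particles use $O(Knd)$ numbers. The expected number of kept rectangles is at most $2Knd$, and we abort if it exceeds $200Knd$. This has probability at most $1/100$, and $e^{-\Omega(n)}$ by the Chernoff bound.

It remains to account for precision. The matrix $\tilde W$ and the rectangles are exact. Round $\tau_c$ up by between $1/|\mathcal C|$ and $2/|\mathcal C|$. Round the entries of $r$ and $R$ up by between $N^{-C}$ and $2N^{-C}$, for a large constant $C$. Then $\sum_c\tau_c=O(n)$, and Lemma 5 remains true with $2\Gamma$ in place of $\Gamma$. The output is now a sum of $N^{O(K)}$ products, each with $O(K)$ factors of size $N^{O(1)}$. So $O(K\log N)$ bits per number make the arithmetic and sampling errors negligible. ∎

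**Corollary 1.** *Let $N=n^{O(1)}$ and fix $\delta>0$. Each of the following suffices for (1):*

*(i) $O(1/\delta)$ passes and $\tilde O(n^{1+\delta}+n/\varepsilon)$ space;*

*(ii) $O(\sqrt{\log n})$ passes and $n^{1+o(1)}/\varepsilon$ space;*

*(iii) $O(n^\delta/\varepsilon^2)$ passes and $\tilde O(n)$ space.*

*The hidden powers of $\log n$ depend on $\delta$.*

*Proof.* For (i) take $p=\Theta(1/\delta)$, and for (ii) take $p=\lceil\sqrt{\log n}\rceil$. For (iii), take $p=\lceil c\log n/\log\log n\rceil$ with a small constant $c>0$, and set $d=1$. Then $N^{1/p}$ is polylogarithmic and (8) is $O(n^{\delta/3}/\sqrt n)$. Average $O(n^{2\delta/3}/\varepsilon^2)$ independent runs of steps 2–4. ∎

### 4.4 Tightness

Both terms in Theorem 1 are needed.

**Theorem 2.** *There is a constant $\varepsilon_0>0$ such that, for large $n$, every $p$-pass algorithm that achieves (1) with probability $2/3$ uses:*

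*(a) $\Omega(n/(p\varepsilon))$ bits, for $1/n\le\varepsilon\le\varepsilon_0$ and every $p$, already with $q=O(1/\varepsilon)$;*

*(b) $\Omega(n^{1+1/p}/p^5)$ bits, for $\varepsilon\le1/4$ and $p\le\log n$, already with $q=p+1$.*

*In both cases $\mu$ is a point mass and $N=n^{O(1)}$.*

The proof is in Appendix B. In (a), the walk uses elapsed time to remember which row of a matrix it has passed through. Its final distribution then encodes inner products of whole matrices.

**Remark 1.** Fixed powers are harder than stationary vectors. The proof of Lemma 2 computes a PageRank vector to any inverse-polynomial accuracy in $O(1/\delta)$ passes and $\tilde O(n^{1+\delta})$ space. By Theorem 2(a), accuracy $1/n$ for $\mu P^q$ forces the product of passes and space to be $\Omega(n^2)$.

## 5 EXTENSION: DIFFUSION KERNELS AND SIGNED GRAPHS

**Corollary 2.** *The passes and space of Theorem 1 suffice to compute, within $\ell_1$ error $\varepsilon$:*

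*(i) $\sum_{s=0}^q\gamma_s\,\mu P^{q-s}$, for any probability weights $\gamma_s$ computable within that space;*

*(ii) $xA^q$, where $\|x\|_1=1$ and $A$ is a signed adjacency matrix with each row divided by its total absolute weight.*

*Proof.* For (i), release the mass $\gamma_s\mu$ at time $s$. Replace $\varphi$, $r$ and $w$ by the $\gamma$-averages of their shifts by $s$ steps. The inequality $\varphi^2\le rw$ survives by Cauchy–Schwarz, and the other bounds survive averaging.

For (ii), use the chain on $[n]\times\{\pm1\}$ in which a negative edge flips the second coordinate. Start with mass $|x_u|$ at $(u,\mathrm{sign}\,x_u)$, and subtract the two halves of the output. ∎

Part (i) covers directed heat kernels, after truncating the Poisson weights. It also covers the average $\bar u=\frac1q\sum_{t<q}\mu P^t$, which is an approximate top eigenvector of every stochastic matrix because $\|\bar uP-\bar u\|_1\le2/q$.

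## 6 CONCLUSION

For stochastic matrices, any polynomial number of power iterations can be carried out in constantly many passes. For a constant number $p$ of passes, the space required is $\tilde\Theta(n^{1+\Theta(1/p)}+n/\varepsilon)$ whenever $1/n\le\varepsilon\le\varepsilon_0$.

Three questions remain open. The factor $(\log N)^{O(p)}$ prevents us from having $\tilde O(n)$ space and polylogarithmically many passes at the same time. The constant in the exponent $\Theta(1/p)$ is undetermined. Finally, we have made no attempt to control running time.

## A PROOFS OF THE PRELIMINARY LEMMAS

Notation introduced in an appendix subsection is local to it, and $C$ denotes absolute constants.

### A.1 Sparsification: proof of Lemma 1

We use the following inequality of Tropp (2012). For $D\times D$ matrices $B_i$ and independent uniform signs,
$$\Pr\Big[\Big\|\sum_i\pm B_i\Big\|\ge t\Big]\le2De^{-t^2/(2v)},\qquad v=\max\Big\{\Big\|\sum_iB_iB_i^T\Big\|,\Big\|\sum_iB_i^TB_i\Big\|\Big\}.$$

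View $W$ as a bipartite multigraph on $n$ tails and $n$ heads, and write $z=(x,y)$. Split each increment into its binary digits, so that all edge weights are powers of two. Let $m=\lceil n\eta^{-2}\log^CN\rceil$.

**One reduction.** Let $H$ have $m$ edges, whose weights take $O(\log^2N)$ values. The products of weight and effective resistance sum to at most $2n$. Hence at least $m/2$ edges $e$ satisfy $\mathcal E_e\le(4n/m)\mathcal E_H$.

A multigraph with $2n$ vertices and more than $4n$ edges has a subgraph of minimum degree three, and so has a cycle of length at most $2k$, for some $k=O(\log N)$. Greedily remove such cycles from the selected edges of each weight. This gives edge-disjoint cycles that cover at least $m/4$ edges.

On each cycle, double one alternating half of the edges and delete the other. At least $m/8$ edges disappear. A cycle $O=u_1v_1\cdots u_jv_j$ of weight $\omega$ changes the matrix by $\pm E_O$, where
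$$E_O=\omega\sum_{i=1}^j(e_{u_i}-e_{u_{i+1}})(e_{v_i}-e_{v_1})^T,\qquad u_{j+1}=u_1 .$$
Emit the nonzero terms as rectangles, swapping the two tails to absorb the sign. By Cauchy–Schwarz along the cycle, each of them has $\omega\,\mathrm{osc}_c(z)^2\le2k\,\mathcal E_O(z)$. Therefore
$$\sum_{c\text{ from }O}\omega_c\,\mathrm{osc}_c(z)^2\le2k^2\mathcal E_O(z),\qquad|x^TE_Oy'|\le2k^2\sqrt{\mathcal E_O(z)\mathcal E_O(z')}. \tag{9}$$

Work modulo the kernel of $\mathcal E_H$, in coordinates where $\mathcal E_H$ is the squared Euclidean norm. The matrices $L_O$ of the forms $\mathcal E_O$ satisfy $\sum_OL_O\preceq I$ and $\|L_O\|\le8kn/m$. By (9), the bilinear form $x^TE_Oy'$ has matrix $L_O^{1/2}M_OL_O^{1/2}$ with $\|M_O\|\le2k^2$. Thus $v\le32k^5n/m$.

Some choice of signs therefore gives the inequality in (iii), relative to $\mathcal E_H$, with error $O(\sqrt{n\log^6N/m})$. By the choice of $m$ this is at most $\eta_0=\eta/(C\log N)$. Take the first such choice in an exhaustive search.

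**The stream.** Keep buffers at levels $0,1,2,\dots$, with input edges entering level $0$. When a buffer holds $m$ edges, reduce it and feed the result to the next level. Each level passes on at most $7/8$ of what it receives, so there are $O(\log N)$ levels. Let $\tilde W$ be the final contents of all buffers.

Let $W_i$ consist of all edges that ever reach level $i$, together with those left at lower levels. Then $W_0=W$, the last $W_i$ is $\tilde W$, and $W_{i+1}$ arises from $W_i$ by reducing edge-disjoint subgraphs. By Cauchy–Schwarz,
$$|x^T(W_{i+1}-W_i)y'|\le\eta_0\sqrt{\mathcal E_{W_i}(z)\mathcal E_{W_i}(z')}.$$
Degrees are preserved, so $\mathcal E_{W_{i+1}}(z)-\mathcal E_{W_i}(z)=-2x^T(W_{i+1}-W_i)y$. Consecutive forms thus agree within a factor $1\pm2\eta_0$, and all of them agree within a factor $2$. Summing over levels proves (iii). Summing (9) proves (ii), and (i) holds by construction. ∎

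### A.2 Rescaling: proof of Lemma 2

Let $A$ be $(1-\alpha)P+\frac\alpha n\mathbf 1\mathbf 1^T$, rounded to a stochastic matrix whose increments have $O(\log N)$ digits. The algorithm generates the dense part itself. The entries of $A$ are at least $\beta=\alpha/(2n)$. Let $\sigma$ be its stationary distribution. It suffices to find $\pi>0$ with $\|\pi A-\pi\|_1\le N^{-C}\|\pi\|_1$, and then to normalize and round it.

Here we do not distinguish rows from columns, and products and quotients of vectors are entrywise. Let $B=\max(B_0,\lceil N^{1/(4p)}\rceil)$ for a large constant $B_0$, and let $\eta=B^{-2}$.

**The iteration.** Start with $\pi=\mathbf 1$. In each pass, apply Lemma 1 to $W=\mathrm{diag}(\pi)A$. Find a fixed point $x\in[1,B]^n$ of the monotone map
$$x\mapsto\min\{B,\max\{1,(x^T\tilde W)/\pi\}\},$$
and replace $\pi$ by $\pi'=x\pi$. The space is $\tilde O(nB^4)$.

Put $E=\tilde W-W$ and $\|f\|^2=\mathcal E_W(f,f)$. Then $E$ has zero row and column sums, and $|f^TEg|\le\eta\|f\|\|g\|$. The norm of the next round satisfies $\|f\|\le\|f\|'\le\sqrt B\|f\|$.

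Let $r=\pi A-\pi$ and $\tilde r=x^T\tilde W-x\pi$. Both sum to zero, and the next residual is $r'=\tilde r-x^TE$. The positive part $m$ of $\tilde r$ is supported where $x=B$, and its negative part where $x=1$. The row and column sums of $\tilde W$ give
$$\tilde r_v=x_vr_v+\sum_u\tilde W_{uv}(x_u-x_v),\qquad\sum_{u,v}\tilde W_{uv}(f_u-f_v)=-\langle r,f\rangle. \tag{10}$$

With $y=\sigma/\pi$ and $a=y^2$, we maintain two invariants:

- **(I)** $\langle r,f\rangle\le J+\sqrt J\,\|f\|/B$ whenever $0\le f\le1$.
- **(II)** $\|a\|^2\le\Psi$, and $\langle r,ag\rangle\le\Psi+\sqrt\Psi\,\|g\|$ whenever $0\le g\le a$.

Initially they hold with $J=\Psi=n$. We show that after one round they hold with $J'=CJ\ln B$ and $\Psi'=CB^{-1/2}\Psi$.

**Invariant (I).** Divide the first identity of (10) by $x_v$ and sum. Combining the result with the second identity for $f=\ln x$ gives
$$\Big(1-\frac1B\Big)\|m\|_1+\sum_{u,v}\tilde W_{uv}\Big(\frac{x_u}{x_v}-1-\ln\frac{x_u}{x_v}\Big)=\langle r,\ln x\rangle\le J\ln B+\frac{\sqrt J\|x\|}B.$$
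The bracket in the sum is at least $(x_u-x_v)^2/(2B^2)$. Hence $\|m\|_1+\|x\|^2/B^2\le CJ\ln B$. Since $\langle r',f\rangle\le\|m\|_1+\eta\|x\|\|f\|$, invariant (I) holds with $J'$.

**Invariant (II), step 1: the residual where $x=B$.** Put $z=(x-1)/B$, $h=az$ and
$$G^2=\sum_{u,v}(W+\tilde W)_{uv}\,a_v^2(z_u-z_v)^2 .$$
The rule $g_uz_u-g_vz_v=z_u(g_u-g_v)+g_v(z_u-z_v)$ gives
$$G\le2(\|h\|+\|a\|),\qquad\|gz\|\le\|g\|+G\quad\text{for }0\le g\le a. \tag{11}$$

Multiply the first identity of (10) by $a_v^2z_v/B$ and sum:
$$\frac{B-1}{B^2}\langle m,a^2\rangle=\langle r,ahx/B\rangle+\sum_{u,v}\tilde W_{uv}\,a_v^2z_v(z_u-z_v).$$
In the last sum, substitute
$$a_v^2z_v(z_u-z_v)=h_v(h_u-h_v)-(a_u-a_v)h_vz_v-h_v(a_u-a_v)(z_u-z_v).$$
We bound the three contributions in turn.

- By (10), the first equals $-\frac12\mathcal E_{\tilde W}(h,h)-\frac12\langle r,h^2\rangle$.
- Since $y^TW=\sigma$, we have $\sum_uW_{uv}(a_u-a_v)\ge2y_v\sum_uW_{uv}(y_u-y_v)=-2a_vr_v$. So the second is at most $2\langle r,h^2\rangle+\eta\|a\|\|hz\|$.
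- By Cauchy–Schwarz, the third is at most $2\|a\|G$.

Now $h^2=a\cdot hz$, and both $hz$ and $hx/B=hz+h/B$ lie between $0$ and $a$. By (II) and (11),
$$\frac1{2B}\langle m,a^2\rangle+\frac14\|h\|^2\le C\big(\Psi+\sqrt\Psi\|h\|\big).$$
Let $s=a/x^2$, which is the next value of $a$. As $m$ is supported where $x=B$, we conclude that
$$G^2\le C\Psi,\qquad\langle m,s^2\rangle\le CB^{-3}\Psi. \tag{12}$$

**Step 2: the norm of $s$.** Let $\bar y=y/x$, so that $s=\bar y^2$. We have
$$(s_u-s_v)^2\le\bar y_u^4+3\bar y_v^4-4\bar y_u\bar y_v^3,$$
since the two sides differ by $2\bar y_v^2(\bar y_u-\bar y_v)^2$. Sum with weights $x_u\tilde W_{uv}\ge\tilde W_{uv}$, and use $y^TW=\sigma=x\pi\bar y$:
$$\tfrac12\|s\|^2\le3\langle\tilde r,s^2\rangle-4\,y^TE\bar y^3. \tag{13}$$

To bound the last term, let $[f]_i$ be $f$ clipped to $[2^i,2^{i+1}]$, so that $\sum_i\|[f]_i\|^2\le\|f\|^2$. Define the nonnegative vectors
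$$f_i=2^{(i+1)/2}-[a]_i^{1/2},\qquad g_j=[s]_j^{3/2}-2^{3j/2}.$$
Since $E$ annihilates constants, $y^TE\bar y^3=-\sum_{i,j}f_i^TEg_j$. Moreover,
$$|f_i^TEg_j|\le3\eta\,2^{(j-i)/2}\,\|[a]_i\|\,\|[s]_j\|.$$
By Cauchy–Schwarz for each value of $j-i$, the terms with $j\le i+20$ total at most $C\eta\|a\|\|s\|$.

If $j>i+20$ and $f_i(u)g_j(v)\ne0$, then $s_u\le a_u<2^{i+1}<2^{-20}s_v$. For fixed $u,v$, these products therefore sum to at most
$$(2^{-20}s_v)^{1/2}s_v^{3/2}\le2^{-8}(s_u-s_v)^2$$
when any of them is nonzero. Since $|E|\le W+\tilde W$, the terms with $j>i+20$ total at most $2^{-6}\|s\|^2$. Substituting into (13) and using (12) gives
$$\|s\|^2\le CB^{-3}\Psi. \tag{14}$$
In particular, $(\|s\|')^2\le\Psi'$.

**Step 3: the next residual.** For $0\le g\le s$ we have $\langle r',sg\rangle\le\langle m,s^2\rangle+B\,|z^TE(sg)|$, and
$$z^TE(sg)=(sz)^TEg-s^TE(zg)-\sum_{u,v}E_{uv}(z_u-z_v)(s_u-s_v)g_v .$$
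By (11), its absolute value is at most
$$\eta(\|s\|+G)\|g\|+\eta\|s\|(\|g\|+G)+2G\|s\|.$$
With (12) and (14), this yields $\langle r',sg\rangle\le CB^{-1/2}\Psi+CB^{-1}\sqrt\Psi\|g\|$. So (II) holds with $\Psi'$.

**Termination.** For $B_0$ large, after $t$ rounds we may take $J=nB^{t/100}$ and $\Psi=nB^{-t/3}$. Let $M=\|\pi\|_1$.

If $M\ge B^{t/20}$, apply (I) to the indicator of $\{r>0\}$, whose squared norm is at most $M$. This gives $\|r\|_1/M\le4nB^{-t/50}$.

Otherwise $\max a\ge M^{-2}\ge B^{-t/10}$. Since $W\ge\beta$ entrywise, (II) gives $|a_u-a_v|\le\sqrt{\Psi/\beta}$ for all $u,v$. Therefore
$$\frac{\min y}{\max y}\ge1-\sqrt{n/\beta}\,B^{-t/15},\qquad\frac{\|r\|_1}M\le2\Big\|\frac\pi M-\sigma\Big\|_1\le2\Big(\frac{\max y}{\min y}-1\Big).$$
In both cases, $t=O(p)$ rounds suffice.

To implement a round, round the monotone map down to multiples of $2^{-b}$ and iterate it from $\mathbf 1$ until it stabilizes. This adds at most $2^{-b}N^{O(1)}$ to the inequalities above. That is negligible for a suitable $b=O(\log N)$, because $J,\Psi\ge N^{-O(1)}$ throughout. The entries of $\pi$ have $O(\log^2N)$ digits, as Lemma 1 requires. ∎

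## B PROOFS OF THE LOWER BOUNDS

### B.1 Dependence on the accuracy: proof of Theorem 2(a)

We use the hardness of Gap-Hamming under the uniform distribution (Chakrabarti and Regev, 2012). Alice and Bob hold independent uniform $X,X'\in\{\pm1\}^m$ and must output the sign of $\langle X,X'\rangle$ whenever $|\langle X,X'\rangle|\ge2\sqrt m$. There is a constant $\zeta>0$ such that erring with probability at most $\zeta$ requires $\Omega(m)$ bits of communication. By Chebyshev's inequality, so does estimating $\langle X,X'\rangle$ with mean squared error $\zeta m$.

**The gadget.** Let $\kappa=\varepsilon_0$ be a small constant and $w=\lfloor\kappa/\varepsilon\rfloor$. Given $X,X'\in\{\pm1\}^{w\times w}$, take $6w$ vertices $s_i$, $A_i$, $M_{j,\pm}$ and $O_{i,\pm}$, with the following edges:

- $s_i\to s_{i+1}$ of weight $w-i$ for $i<w$, and $s_i\to A_i$;
- $A_i\to M_{j,X_{ij}}$ for all $j$, held by Alice;
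- $M_{j,\sigma}\to O_{i',\sigma X'_{i'j}}$ for all $i'$, held by Bob;
- $O_{i,\sigma}\to O_{i+1,\sigma}$, with indices modulo $w$.

Unspecified weights are $1$. Use $g=\lfloor(n-1)/(6w)\rfloor$ gadgets with matrices $X^\gamma,X'^\gamma$. The start vertex points to $s_1$ in each gadget, and spare vertices have self-loops. Set $q=w+3$.

Within a gadget, the walk visits $A_i$, $M_{j,\cdot}$ and $O_{i',\cdot}$ for independent uniform $i,j,i'$. It enters the final cycle at time $i+3$. So at time $q$ it is at position $i'-i$ with sign $X_{ij}X'_{i'j}$. In gadget $\gamma$, the probabilities of $O_{\delta,+}$ and $O_{\delta,-}$ therefore differ by $Z_{\gamma,\delta}/(gw^3)$, where
$$Z_{\gamma,\delta}=\sum_{i,j}X^\gamma_{ij}X'^\gamma_{i+\delta,j}.$$

**The reduction.** Run constantly many copies of the algorithm, and select an output within $2\varepsilon$ of more than half of them. Its error is at most $3\varepsilon$, except with probability $\kappa$. We then have estimates $\hat Z_{\gamma,\delta}$ whose average absolute error is at most $3\varepsilon w^2\le3\kappa w$.

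Clip the estimates to $[-Cw,Cw]$. For uniform inputs $\mathbb EZ_{\gamma,\delta}^4\le3w^4$, so the average mean squared error is at most
$$2\,(6C\kappa+4C^2\kappa+3/C^2)\,w^2 .$$
Choose $C$ large and then $\kappa$ small, so that this is at most $\zeta w^2$. Fix a shift $\delta$ with $\sum_\gamma\mathbb E(\hat Z_{\gamma,\delta}-Z_{\gamma,\delta})^2\le\zeta gw^2$.

Given strings of length $m=gw^2$, the players cut them into $g$ matrices, and Bob shifts his rows by $\delta$. Alice multiplies her $\gamma$-th matrix by a public random sign $\sigma_\gamma$. The resulting matrices are uniform and independent of these signs. The original inner product equals $\sum_\gamma\sigma_\gamma Z_{\gamma,\delta}$. The estimate $\sum_\gamma\sigma_\gamma\hat Z_{\gamma,\delta}$ has mean squared error at most $\zeta m$, since the cross terms vanish.

Simulating $p$ passes with $s$ bits of memory costs $O(ps)$ bits of communication. Hence $ps=\Omega(gw^2)=\Omega(n/\varepsilon)$. ∎

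### B.2 Dependence on the passes: proof of Theorem 2(b)

We follow the pointer-chasing argument of Nisan and Wigderson (1993). Take layers $V_0,\dots,V_p$ of size $w=\lfloor(n-1)/(p+1)\rfloor$, and let $d=\lfloor(w/10)^{1/p}\rfloor$.

Block $F_0$ is one edge from the start vertex to a uniform $z_0\in V_0$. For $i\ge1$, block $F_i$ is a uniform function $V_{i-1}\times[d]\to V_i$, which gives each vertex $d$ out-edges. All other vertices have self-loops. The stream presents $F_p,\dots,F_0$ in this order.

Draw independent uniform $j_1,\dots,j_p\in[d]$, and put $z_i=F_i(z_{i-1},j_i)$. Given the graph, $z_p$ has law $\mu P^{p+1}$, which is supported on at most $d^p\le w/10$ vertices. If the output has error at most $1/4$, then its $d^p$ largest entries in $V_p$ carry at least $3/4$ of this law. The algorithm thus names a set of at most $w/10$ vertices that contains $z_p$ with probability at least $1/2$. Fix its random bits so that this remains true, and let $s$ be its space.

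For $i<p$, let $\mathcal T_i$ list the memory states at all block boundaries until $F_i$ is about to be read in pass $i+1$. Let $\mathcal T_p$ be the complete list, which has at most $p(p+1)s$ bits. Put
$$\mathcal H_i=(\mathcal T_i,z_0,\dots,z_{i-1},j_1,\dots,j_i).$$
Let $\delta_i$ be the expected total variation distance between the law of $z_i$ given $\mathcal H_i$ and the uniform law. Then $\delta_0=0$ and $\delta_p\ge2/5$.

Given $\mathcal H_{i-1}$, the blocks are independent, and $F_i$ has the same law as given $\mathcal T_{i-1}$. Block $F_i$ is not read between $\mathcal T_{i-1}$ and $\mathcal T_i$. So the rest of $\mathcal H_i$ depends only on the other blocks and on $j_i$, and $F_i$ has that same law given $\mathcal H_i$.

Let $\Delta(z,j)\in[0,1]$ be the distance from uniform of $F_i(z,j)$ given $\mathcal T_{i-1}$. Then
$$\delta_i=\mathbb E\,\Delta(z_{i-1},j_i)\le\delta_{i-1}+\frac1{wd}\sum_{z,j}\mathbb E\,\Delta(z,j)\le\delta_{i-1}+\sqrt{\frac{p(p+1)s}{wd}} .$$
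The last step uses Pinsker's and Jensen's inequalities. The $wd$ entries of $F_i$ are independent, so their mutual informations with $\mathcal T_{i-1}$ sum to at most its length.

Summing over $i$ gives $s=\Omega(wd/p^4)=\Omega(n^{1+1/p}/p^5)$. ∎
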